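# Smoothing versus annealing: a separation for training the binary perceptron

Claude

*Autonomous unpublished manuscript*

***Abstract:*** We prove that simulated annealing cannot train a perceptron with $N$ binary weights on $\alpha N$ Gaussian examples under the zero-one loss. For every $\alpha>0$ and every cooling schedule, the training error stays at chance level for $\exp(N^c)$ steps after a random start. The labels may be random or come from a teacher. This confirms, on stretched-exponential time scales, a prediction that goes back to Horner (1992). Annealing needs $N^{3/2}$ examples to learn a teacher in polynomial time, and this is sharp up to logarithmic factors. In contrast, descent on the local entropy of the same loss, with scoping, recovers the teacher exactly from $O(N)$ examples in polynomial time.

***Keywords:*** non-convex optimization, local entropy, smoothing, scoping, simulated annealing, binary perceptron, metastability

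## 1. Introduction

### 1.1. Overview of the main results

Chaudhari et al. (2017) contrast two ways of minimizing a rugged loss. Simulated annealing tunes the noise of the dynamics, while local entropy smooths the loss through a viscous Hamilton-Jacobi equation. Their comparison theorem shows that an optimally controlled diffusion improves on the uncontrolled one at the same noise level. It leaves open whether a computable smoothing can achieve something that no cooling schedule achieves. We answer this question in the model for which local entropy was introduced (Baldassi et al., 2015), the binary perceptron.

Let $f(x)$ count the errors of the weights $x\in\{\pm1\}^N$ on $M$ examples. Our main result, Theorem 7, concerns simulated annealing $x_t$ from a random start, under any cooling schedule, even one tuned to the data. For $M=\alpha N$ it shows that, with high probability,
$$\frac{f(x_t)}{M}=\frac12+O\big(N^{-1/4}\log^{13}N\big)$$
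for all polynomially bounded $t$. The error remains within $N^{-1/5}$ of $1/2$ until time $\exp(N^{1/400})$. Thus annealing does essentially no better than guessing, even at densities where a perfect fit can be found efficiently.

With a teacher, the failure persists up to $M=N^{3/2}/\mathrm{polylog}\,N$, and Lemma 8 shows that the exponent $3/2$ is sharp. Theorem 11 shows that local entropy descent, using only values of the same $f$, finds the teacher when $M\ge CN$. This order is optimal, because each label carries one bit.

The main difficulty is the low-temperature phase. It begins at a point that depends on all the data, and the landscape contains rare flat regions through which the chain could travel. We show that detailed balance permits few steep downhill moves, so a chain that travels far must follow a long gentle path while passing up the steep moves beside it. Sec. 4 proves that this is exponentially unlikely. The tool, built in Sec. 3, is a perturbation of the training set that lowers the loss at prescribed points and barely changes it at their neighbors.

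## 2. Background

### 2.1. The binary perceptron

Fix a teacher $x^*\in\{\pm1\}^N$ and $\eta\in[0,1]$. Inputs $\xi$ are drawn from the standard Gaussian measure $G$ on $\mathbb R^N$. The label is $\operatorname{sgn}(\xi\cdot x^*)$ with probability $(1+\eta)/2$, and the opposite sign otherwise. Thus $\eta=1$ is a noiseless teacher and $\eta=0$ gives random labels.

Multiplying inputs by labels gives independent examples $z^1,\dots,z^M$ with law
$$P(dz)=\big(1+\eta\operatorname{sgn}(z\cdot x^*)\big)\,G(dz).$$
The loss is
$$f(x)=\sum_{a=1}^M\chi_x(z^a),\qquad \chi_x(z)=\mathbf 1\{z\cdot x\le0\}.$$
Write $d$ for Hamming distance, $x^i$ for $x$ with weight $i$ flipped, and $B(x,K)$ for the closed ball. Put $\theta(t)=\frac2\pi\arcsin\sqrt{t/N}$, so that
$$\tfrac2\pi\sqrt{t/N}\le\theta(t)\le\sqrt{t/N},\qquad \theta'(t)=\frac1{\pi\sqrt{t(N-t)}}.\tag{1}$$
Under both $G$ and $P$, the event $\chi_x\ne\chi_y$ has probability $\theta(d(x,y))$. The test error is
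$$r(x)=\mathbb E_P\chi_x=\frac{1-\eta}2+\eta\,\theta(d(x,x^*))=\frac12-\frac\eta\pi\arcsin\frac{x\cdot x^*}N.\tag{2}$$

### 2.2. Simulated annealing and freezing

A *cooling schedule* is a sequence $0\le\beta_1\le\beta_2\le\dots\le\infty$, which may depend on the data and the teacher. Annealing starts from an independent uniform $x_0$. At step $t$ it proposes a uniform neighbor $y$ of $x=x_{t-1}$. It accepts if $f(y)\le f(x)$, and otherwise accepts with probability $e^{-\beta_t(f(y)-f(x))}$. For finite $\beta_t$ the transition kernel satisfies
$$e^{-\beta_tf(x)}P_t(x,y)=e^{-\beta_tf(y)}P_t(y,x).\tag{DB}$$

Horner (1992) used dynamical mean field theory to predict that these dynamics freeze at every temperature; Malatesta et al. (2026) reach the same conclusion by a replica calculation. Baldassi and Zecchina (2018) state the expectation that annealing stays at its initial energy as $N\to\infty$, and support it numerically. To our knowledge, this has not been proved before.

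The closest rigorous work concerns equilibrium. Typical solutions are isolated in the symmetric perceptron (Perkins and Xu, 2021; Abbe et al., 2021) and in the present model with random labels (Gong and Li, 2026). Stable algorithms cannot sample solutions of the symmetric model (El Alaoui and Gamarnik, 2025). These results do not limit the energy that annealing reaches, and other algorithms do find solutions at small density (Kim and Roche, 1998). Lower bounds for Metropolis chains from natural starting points are known in other problems, such as planted clique (Chen et al., 2023).

### 2.3. Local entropy and smoothing

Let $H_\gamma(x,\cdot)$ be the law obtained by flipping each weight of $x$ independently with probability $p=(1-e^{-2\gamma})/2$. The local entropy loss is
$$u(x,\gamma)=-\beta^{-1}\log\sum_yH_\gamma(x,y)\,e^{-\beta f(y)}.$$
Since $H_\gamma$ is the heat kernel of the hypercube, $u$ solves a discrete viscous Hamilton-Jacobi equation,
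$$\partial_\gamma u(x)=\beta^{-1}\sum_i\Big(1-e^{-\beta(u(x^i)-u(x))}\Big),\qquad u(\cdot,0)=f.$$
*Scoping* means decreasing $\gamma$ during training.

Baldassi et al. (2016) observed numerically that local entropy search outperforms annealing on the perceptron. Smoothing provably helps in tensor PCA (Anandkumar et al., 2017) and in single-index models (Damian et al., 2023). There the population gradient nearly vanishes at a random point. Here (2) has a nonzero slope, and the obstacle is the roughness of the empirical loss.

### 2.4. Scales and notation

Throughout, $N$ is large and $c,C$ are positive absolute constants. From here through Theorem 7 we assume
$$\log N\le L\le N^{1/400},\qquad N/L\le M\le N^{3/2}L^{-30}.\tag{3}$$
The time horizon is $T=\lfloor e^L\rfloor$. One flip changes the output on the order of $\nu=M/\sqrt N$ examples. By (3), $L^{199}\le\nu\le NL^{-30}$ and $M\le L\nu^2$. Set
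$$w=\sqrt\nu\,L^{-6},\qquad\beta_*=L^4/w,$$
$$\ell=\lfloor\nu L^{-35}\rfloor,\quad R=\lfloor\ell/L\rfloor,\quad Q=\lceil L^{57}\rceil,\quad m=Q\ell,\quad K=Q(\ell+R+1).$$
Uniformly under (3),
$$m=(1+o(1))\,\nu L^{22},\qquad m\le K\le2m\le4NL^{-8},\qquad m/\sqrt R=o(\ell).\tag{4}$$
The exponents have not been optimized.

## 3. Lowering the loss at prescribed points

### 3.1. A wave packet that sees one point

A single flip blurs the margin $z\cdot v$ on a scale of order one. A faster oscillation in the distribution of margins at $v$ is therefore invisible from nearby points. Define
$$\psi_v(z)=\psi(z\cdot v),\qquad\psi(h)=\sin(\omega h)\,e^{-h^2/2},\qquad\omega=6\sqrt L .$$

**Lemma 1.** *We have $\mathbb E_G[\psi_v\chi_v]=-c_0$, where $c_0\asymp(LN)^{-1/2}$ does not depend on $v$. If $1\le d(v,y)\le N/2$, then*
$$\big|\mathbb E_G[\psi_v\mid z\cdot y]\big|\le N^{-12},\qquad\mathbb E_G\big[e^{-(z\cdot v)^2}\mid z\cdot y\big]\le\big(1+4d(v,y)\big)^{-1/2}.$$
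*If $X$ has at most $N$ points and diameter at most $N/2$, the Gram matrix of $(\psi_v)_{v\in X}$ in $L^2(G)$ has norm at most $N^{-1/2}$.*

*Proof.* Two integrations by parts give
$$c_0=(2\pi N)^{-1/2}\int_0^\infty\sin(\omega h)\,e^{-(1+1/N)h^2/2}\,dh=(2\pi N)^{-1/2}\big(\omega^{-1}+O(\omega^{-2})\big).$$
Given $z\cdot y$, the margin $z\cdot v$ is Gaussian with variance $\tau=4d(1-d/N)\ge2d$, where $d=d(v,y)$. Write $\psi(h)=\operatorname{Im}\mathbb E\,e^{i(\omega+U)h}$ with $U$ standard normal. The conditional mean of $\psi_v$ is then bounded in absolute value by
$$\mathbb E\,e^{-\tau(\omega+U)^2/2}\le e^{-\tau\omega^2/(2+2\tau)}\le e^{-\omega^2/3}\le N^{-12}.$$
The conditional mean of $e^{-(z\cdot v)^2}$ is at most $(1+2\tau)^{-1/2}$. Finally, the Gram matrix has diagonal entries at most $(1+2N)^{-1/2}$ and off-diagonal entries at most $N^{-12}$ in absolute value. ∎

### 3.2. Planting heights on a skeleton

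**Definition 2.** A *skeleton* from $o\in\{\pm1\}^N$ is a sequence $\Gamma$ of $Q$ directed self-avoiding paths, each with $\ell$ edges, such that:

- the first path starts at $o$;
- each later path starts at distance $R+1$ from the preceding path;
- any two of the paths are at distance greater than $R$.

A skeleton has $m$ edges, and its vertex set $X$ has $m+Q\le1.1m$ points. These points agree with $o$ outside a set $J$ of at most $K$ coordinates. Given the preceding path, each starting point has at most $N^{R+2}$ choices, and
$$N^{Q(R+2)}\le e^{2m}.\tag{5}$$

Let $k=\lceil L^2\rceil$. Give the vertices $v\in X$ independent *heights* $s_v$. With probability $1-1/L$, the height is uniform on $\{10w,20w,\dots,10kw\}$. Otherwise it equals $-5(L-1)(k+1)w$. Then $\mathbb Es_v=0$ and $|s_v|\le10wL^3$. Put $s_v=0$ outside $X$.

**Lemma 3 (Planting).** *Let $|o\cdot x^*|\le N/2$, and let $\Gamma$ be a skeleton from $o$. For each $s$ there is a function $g_s$, vanishing outside $\{z\cdot x^*>0\}$, such that*
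$$0\le g_s\le13L^{-14},\qquad M\,\mathbb E_G\,g_s^2\le CmL^{-5},\tag{6}$$
*and the following holds. Draw $s$, then draw extra examples from a Poisson process of intensity $Mg_sG$. Let $h(y)$ count the errors of $y$ on them. With probability $1-o(1)$,*
$$|h(y')-h(y)-s_y+s_{y'}|\le w\quad\text{for all }y\in X\text{ and all neighbors }y'\text{ of }y.\tag{7}$$

*Proof.* **1. Construction.** Let $\Pi$ be the orthogonal projection onto the span of $o$ and the coordinate directions in $J$. This span contains $X$. The vector $\Pi x^*$ equals $x^*$ on $J$ and $q\,o$ off $J$, where $|q|\le(N/2+K)/(N-K)\le0.6$. Hence $|x^*-\Pi x^*|^2\ge N/2$, and the unit vector $n$ along $x^*-\Pi x^*$ has entries bounded by $3/\sqrt N$. Define
$$A=\Big\{z:\ \sum_{v\in X}e^{-(z\cdot v)^2}\le\nu L^{-25},\quad|z\cdot\Pi x^*|\le\sqrt{N/2}\Big\},$$
$$\varphi=\frac1{Mc_0}\sum_{v\in X}s_v\psi_v,\qquad\tilde\varphi=\varphi\,\mathbf 1_A\,\mathbf 1\{|\varphi|\le L^{-14}\},\qquad g_s=2\tilde\varphi_+\,\frac{\mathbf 1\{z\cdot n>1\}}{G(z\cdot n>1)}.$$
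The function $\tilde\varphi$ is odd and depends only on $\Pi z$. Where $g_s>0$ we have $z\cdot x^*>0$. The coefficients of $\varphi$ are bounded by $C\nu^{-1/2}L^{-5/2}$. Together with the Gram bound and $G(z\cdot n>1)>2/13$, this gives (6).

Now fix $y\in X$ and $y'=y^j$, and put $D=\chi_{y'}-\chi_y$. Given $s$, the mean of $h(y')-h(y)$ is $M\mathbb E_G[g_sD]$. By Lemma 1,
$$M\mathbb E_G[\varphi D]=s_y-s_{y'}+o(1).$$
Steps 2–4 pass from $\varphi$ to $g_s$.

**2. Restriction to $A$.** If $D\ne0$, then $|z\cdot y|\le2|z_j|$. Outside an event of probability $2N^{-8}$, this forces $|z\cdot y|\le8\sqrt L$. That slab has probability at most $8\sqrt{L/N}$.

The paths not containing $y$ are farther than $R$ from it. So Lemma 1 and (4) give
$$\mathbb E_G\Big[\sum_{v\in X}e^{-(z\cdot v)^2}\,\Big|\,z\cdot y\Big]\le\ell+1+m/\sqrt R\le2\ell .$$
The first condition defining $A$ thus fails with conditional probability at most $2L^{-10}$.

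For the second condition, write $\Pi x^*=qy+\zeta$, where $|\zeta|^2\le4K$. On the slab, failure requires $|z\cdot\zeta|\ge\sqrt N/2$, which has probability at most $2e^{-cL^8}$. Altogether,
$$G(D\ne0,\ z\notin A)\le L^{-9}N^{-1/2}.$$
We have $M\mathbb E_G[\varphi\mathbf 1_{A^c}D]=\sum_vs_va_v$, where $a_v=c_0^{-1}\mathbb E_G[\psi_v\mathbf 1_{A^c}D]$ does not depend on $s$. The Gram bound gives
$$\sum_va_v^2\le c_0^{-2}N^{-1/2}\cdot L^{-9}N^{-1/2}\le CL^{-8}.$$
By Hoeffding's inequality, $|\sum_vs_va_v|\le w/4$ except with probability $2e^{-cL^2}$.

**3. Truncation.** For fixed $z\in A$, the value $\varphi(z)$ is a centered subgaussian function of $s$, with variance proxy $C\nu^{-1}L^{-5}\cdot\nu L^{-25}=CL^{-30}$. So $|\varphi(z)|>L^{-14}$ has probability at most $2e^{-cL^2}$. Also $M|\varphi|\le N^3$ always. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$,
$$M\mathbb E_G|\varphi\mathbf 1_A-\tilde\varphi|\le1 .$$
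This event does not depend on the pair $(y,y')$.

**4. Positivity.** The function $D$ is odd almost everywhere, and $|\tilde\varphi|$ is even. Hence $\mathbb E_G[2\tilde\varphi_+D]=\mathbb E_G[\tilde\varphi D]$.

Let $\hat z=z-(z\cdot n)n$. It is independent of $z\cdot n$, so
$$\mathbb E_G[g_s(z)D(\hat z)]=\mathbb E_G[2\tilde\varphi_+(z)D(\hat z)].$$
Since $n\cdot y=0$ and $|n\cdot y'|\le6/\sqrt N$, the event $D(z)\ne D(\hat z)$ implies $|\hat z\cdot y'|\le6|z\cdot n|/\sqrt N$. This has probability at most $C/N$. As $M/N\le\sqrt\nu$,
$$M\big|\mathbb E_G[g_sD]-\mathbb E_G[\tilde\varphi D]\big|\le CL^{-14}M/N=o(w).$$

**5. Fluctuations.** Given $s$, the difference $h(y')-h(y)$ is a Poisson sum of terms in $\{0,\pm1\}$. Its variance is at most $13L^{-14}M\theta(1)\le13w^2/L^2$. By Bernstein's inequality, it is within $w/2$ of its mean except with probability $2e^{-cL^2}$.

A union bound over at most $N^2$ pairs $(y,y')$ in Steps 2 and 5 gives (7). ∎

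## 4. Long gentle paths are rare

Call a move $y\to y'$ between neighbors *steep* if $f(y')\le f(y)-w$, and *gentle* if $|f(y')-f(y)|<w$. Let $\sigma(y)$ be the number of steep moves from $y$, and set
$$W(y,y')=\frac{\mathbf 1\{y\to y'\text{ is gentle}\}}{1+\sigma(y)}.$$
For a gentle move, $W$ is the probability that it is proposed before every steep move from $y$. Number the edges of a skeleton $e_1,\dots,e_m$, and define
$$Z(o)=\sum_{\Gamma\text{ from }o}\ \ \sum_{I\subset[m],\ |I|\le m/L}\ \ \prod_{i\notin I}W(e_i).$$

The idea of the next proof is that a gentle path can be made steep in about $k^m$ distinguishable ways, at small cost in likelihood. But the steep paths, weighted by uniform choice among the steep moves, have total mass at most one.

**Lemma 4.** *If $|o\cdot x^*|\le N/2$, then $\mathbb EZ(o)\le e^{-2m}$.*

*Proof.* As in Gong and Li (2026), we replace the sample by a Poisson process of intensity $MP$. Write $\mathbb E_0$ for expectation in this model. The process has exactly $M$ points with probability at least $1/(3\sqrt M)$, so $\mathbb EZ(o)\le3\sqrt M\,\mathbb E_0Z(o)$.

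**1. A weight with small total mass.** For any function $\tilde f$ on the hypercube, let $U(y,s_y)$ be the set of neighbors $v$ of $y$ with
$$\tilde f(v)-\tilde f(y)-s_y\le-8w .$$
For an edge $e=(y,y')$, put $F(e)=1/|U(y,s_y)|$ if
$$s_{y'}>0\quad\text{and}\quad|\tilde f(y')-\tilde f(y)-s_y+s_{y'}|<2w,\tag{8}$$
and $F(e)=0$ otherwise.

Positive heights are at least $10w$, so (8) forces $y'\in U(y,s_y)$. In particular $F\le1$. Given $y,s_y,y'$, at most one value of $s_{y'}$ satisfies (8), and it has probability at most $1/k$. Therefore
$$\sum_{y'}\mathbb E_{s_{y'}}F(y,y')\le1/k .$$
For $I'\subset[m]$ with $|I'|\le9m/L$, let $F_{I'}=\prod_{i\notin I'}F(e_i)$. Index the heights by their positions in the skeleton, drop the self-avoidance and separation constraints, and sum from the last vertex backwards. An edge in $I'$ contributes at most $N$, any other edge at most $1/k$, and the starting points are covered by (5). For every $\tilde f$, this yields
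$$\sum_\Gamma\mathbb E_sF_{I'}\le e^{2m}N^{9m/L}k^{-(1-9/L)m}\le e^{11m}L^{-1.8m}.\tag{9}$$

**2. Comparison with $W$.** Fix $\Gamma$ and $I$. Add the examples of Lemma 3, and take $\tilde f=f+h$. Let $\mathcal E$ be the event that (7) holds and at most $8m/L$ heights are negative. It is independent of the original sample. By Lemma 3 and Markov's inequality, it has probability at least $1/2$.

On $\mathcal E$, let $I'$ consist of $I$ and the edges whose endpoint has negative height. Then $|I'|\le9m/L$. By (7), every gentle edge $(y,y')$ outside $I'$ satisfies (8).

Again by (7), every $v\in U(y,s_y)\setminus X$ has $f(v)-f(y)\le-7w$, so $y\to v$ is steep. Let $\deg(y)\ge1$ be the number of hypercube neighbors of $y$ in $X$. Then
$$|U(y,s_y)|\le\sigma(y)+\deg(y)\le(1+\sigma(y))\deg(y).$$
Thus $W(y,y')\le\deg(y)F(y,y')$ for all edges outside $I'$.

The edge-isoperimetric inequality (Hart, 1976) states that any subset $X$ of the hypercube has average degree at most $\log_2|X|$. By the arithmetic-geometric mean inequality, $\prod_{y\in X}\deg(y)\le(2L)^{1.1m}$. Hence
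$$\mathbb E_0\prod_{i\notin I}W(e_i)\le2(2L)^{1.1m}\sum_{I'\supset I,\ |I'|\le9m/L}\mathbb E_s\,\mathbb E_{\Gamma,s}F_{I'},\tag{10}$$
where, under $\mathbb E_{\Gamma,s}$, the function $\tilde f$ is the loss of a Poisson sample of intensity $M(P+g_sG)$.

**3. Change of measure.** On the support of $g_s$ we have $P=(1+\eta)G$. The new intensity is therefore $M(1+\rho)P$, with $\rho=g_s/(1+\eta)$. Its likelihood ratio with respect to the original Poisson law is
$$\Lambda=e^{-M\mathbb E_P\rho}\prod_{z\in\text{sample}}(1+\rho(z)).$$
Take $a=2L+2$. By (6), $a\rho\le1$, and the exponential formula for Poisson processes gives
$$\mathbb E_0\Lambda^a=\exp\big(M\mathbb E_P[(1+\rho)^a-1-a\rho]\big)\le\exp\big(a^2M\mathbb E_Gg_s^2\big)\le e^m .$$
Thus $\mathbb E_0[\Lambda;\Lambda>e^m]\le e^{-(a-2)m}\le N^{-2m}$, and
$$\mathbb E_{\Gamma,s}F_{I'}\le e^m\,\mathbb E_0F_{I'}+N^{-2m}.$$
The law on the right no longer depends on $\Gamma$ or $s$, so (9) applies. There are at most $3^m$ pairs $I\subset I'$ and at most $e^{2m}N^m$ skeletons. Summing (10), we obtain
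$$\mathbb E_0Z(o)\le2\cdot3^m(2L)^{1.1m}\big(e^{12m}L^{-1.8m}+e^{2m}N^{-m}\big)\le(CL^{-0.7})^m .$$
Since $L\ge\log N$, the lemma follows. ∎

## 5. Failure of simulated annealing

### 5.1. Confinement at low temperature

In this subsection the data are fixed. The chain starts at $o$ and uses a cooling schedule with all $\beta_t\ge\beta_*$. Let $\tau$ be its first time at distance $K$ from $o$. We assume
$$\max_{B(o,K)}f-\min_{B(o,K)}f\le\Delta:=mw/L^3.\tag{11}$$

**Lemma 5.** *With probability at least $1-2e^{-2L}$, up to time $\tau\wedge T$ the chain makes at most $m/L$ steep moves, and no move that raises $f$ by $w$ or more.*

*Proof.* A rise of at least $w$ is accepted at some step with probability at most $e^{L-L^4}$.

To count steep moves, consider a time interval on which $\beta_t\in[b,2b)$, where $b\ge\beta_*$. Count time from the start of the interval, and condition on a starting state in the ball. Let $\bar f=\max_{B(o,K)}f$ and $\lambda=bw/2$. Let $S_t$ count the steep moves in the interval, and put
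$$q_t(y)=\mathbb E\big[e^{\lambda S_t};\ x_t=y,\ \text{the chain has stayed in the ball}\big].$$
We claim that
$$q_t(y)\le(1+e^{-\lambda})^t\,e^{\beta_t(\bar f-f(y))}.$$
This holds at $t=0$, with $\beta_0=0$. For the induction, we may replace $\beta_{t-1}$ by $\beta_t$ because $f\le\bar f$ on the ball. Then (DB) gives
$$\sum_xe^{\beta_t(\bar f-f(x))}P_t(x,y)\,e^{\lambda\mathbf 1\{x\to y\text{ steep}\}}=e^{\beta_t(\bar f-f(y))}\sum_xP_t(y,x)\,e^{\lambda\mathbf 1\{f(x)\ge f(y)+w\}}.$$
The last sum is at most $1+e^{\lambda-bw}=1+e^{-\lambda}$, which proves the claim.

The ball has at most $e^{KL}$ points, and $(1+e^{-\lambda})^T\le e$. By Markov's inequality and a union bound over $t$, except with probability $e^{L+1-KL}$, the number of steep moves in the interval up to time $\tau$ is at most
$$\frac{2b\Delta+2KL}\lambda\le\frac{12m}{L^3}.$$
At most $L$ such intervals cover $\beta_*\le\beta_t\le3L$.

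Once $\beta_t>3L$, no uphill move is accepted, except with probability $e^{-2L}$, because $f$ is integer valued. There are then at most $\Delta/w$ further steep moves. The total is at most $12m/L^2+m/L^3\le m/L$. ∎

**Lemma 6.** $\mathbb P(\tau\le T)\le Z(o)+2e^{-2L}$.

*Proof.* We use the stack construction familiar from Wilson (1996). Each point $y$ carries an independent sequence of uniform neighbors, which serve as the successive proposals made from $y$. Call $(y,y')$ *clean* if it is gentle and $y'$ appears in this sequence before every steep move from $y$. This event has probability $W(y,y')$, and such events are independent for distinct $y$.

Suppose that $\tau\le T$ and the conclusion of Lemma 5 holds. Erasing loops gives a self-avoiding path from $o$ to distance $K$, each of whose edges is a move made by the chain.

Extract a skeleton from this path as follows. The first piece consists of its first $\ell$ edges. Given a piece, find the last vertex of the path within distance $R$ of it. Start the next piece at the following vertex, and take $\ell$ edges. Piece $j+1$ starts within distance $j(\ell+R+1)$ of $o$, so the construction continues through $Q$ pieces. The use of last visits ensures that all pieces are more than $R$ apart.

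Suppose an edge $(y,y')$ of this skeleton is not clean. Then either it is steep, or a steep move from $y$ was proposed earlier, and hence accepted. In both cases the chain made a steep move from $y$ by time $\tau$. Distinct edges have distinct $y$, so at most $m/L$ edges are not clean. By a union bound, the probability that such a skeleton exists is at most $Z(o)$. ∎

### 5.2. Arbitrary cooling schedules

**Theorem 7.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, let $L,M$ satisfy (3), and let $\eta\in[0,1]$. For every cooling schedule, with probability at least $1-e^{-L}$ over the data and the chain,*
$$\max_{0\le t\le e^L}\left(\Big|\frac{f(x_t)}M-\frac12\Big|+\frac{|x_t\cdot x^*|}N\right)\le L^{13}\,\frac{M^{1/2}}{N^{3/4}} .$$

The right side is at most $L^{-2}$. By (2), the test error is also at chance level.

*Proof.* **1. Good points.** Call $o$ *good* if

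- $|o\cdot x^*|\le2\sqrt{mN}$;
- $|f(y)-Mr(y)|\le\sqrt{MKL}$ for all $y\in B(o,K)$;
- $Z(o)\le e^{-m}$.

Let $\mathbb P_{\rm u}$ be the law of the data together with an independent uniform point $o$. Hoeffding's inequality and Lemma 4 give
$$\mathbb P_{\rm u}(o\text{ is not good})\le2e^{-2m}+2e^{-KL}+e^{-m}\le2e^{-m}.$$
Around a good point, (2) and (4) bound the oscillation of $f$ on $B(o,K)$ by
$$2MK/N+2\sqrt{MKL}\le Cm\sqrt\nu\,(L^{-15}+L^{-10}).$$
Since $\Delta=m\sqrt\nu L^{-9}$, condition (11) holds.

Every $y$ in this ball satisfies $|y\cdot x^*|/N\le3\sqrt{m/N}$. Using $M\ge N/L$, we get
$$\Big|\frac{f(y)}M-\frac12\Big|+\frac{|y\cdot x^*|}N\le\frac92\sqrt{\frac mN}+\sqrt{\frac{KL}M}\le CL^{12}\sqrt{\frac\nu N}.$$
As $\sqrt{\nu/N}=M^{1/2}N^{-3/4}$, it suffices to show that the chain stays within distance $K$ of a good point.

**2. High temperature.** Let $t_*$ be the number of steps $1\le t\le T$ with $\beta_t<\beta_*$. Put $\bar f=M/2+2L\nu$ and
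$$\mu_t(y)=\mathbb P\big(x_t=y,\ f(x_{t'})\le\bar f\text{ for all }t'<t\ \big|\ \text{data}\big).$$
Monotonicity of the schedule and (DB) give, by induction from $\beta_0=0$,
$$\mu_t(y)\le2^{-N}e^{\beta_t(\bar f-f(y))}\le2^{-N}e^{\beta_*(\bar f-f(y))_+}\qquad(t\le t_*).\tag{12}$$
Under $\mathbb P_{\rm u}$, the variable $r(o)-\frac12$ is symmetric and bounded by $|o\cdot x^*|/(2N)$. Hoeffding's lemma therefore gives, for all real $\lambda$,
$$\mathbb E_{\rm u}e^{\lambda(f(o)-M/2)}\le e^{\lambda^2(M+\nu^2)/8}\le e^{\lambda^2L\nu^2/4}.$$
Consequently $\mathbb P_{\rm u}(f(o)>\bar f)\le e^{-4L}$, and
$$\mathbb E_{\rm u}e^{2\beta_*(\bar f-f(o))_+}\le1+\exp\big(4L^{11}\sqrt\nu+L^{21}\nu\big)\le e^{m/4}.$$
Fix $t$. By (12), the probability that $t\le t_*$ and the loss first exceeds $\bar f$ at time $t$ is at most $e^{-4L}$. By (12) and Cauchy–Schwarz, the probability that $t\le t_*$, the loss has not exceeded $\bar f$ earlier, and $x_t$ is not good is at most $e^{m/8}(2e^{-m})^{1/2}\le e^{-m/4}$.

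Summing over $t\le T$, all of $x_0,\dots,x_{t_*}$ are good except with probability $e^{-2L}$.

**3. Low temperature.** Condition on the data and on a good value of $x_{t_*}$. By Lemma 6, the chain stays in $B(x_{t_*},K)$ until time $T$, except with probability $e^{-m}+2e^{-2L}$. The total failure probability is less than $e^{-L}$. ∎

### 5.3. Sharpness of the exponent

**Lemma 8.** *If $\eta>0$ and $M\ge C\eta^{-2}N^{3/2}\log N$, then annealing with $\beta_t\equiv\infty$ reaches $x^*$ within $\lceil2N\log N\rceil$ steps with probability $1-o(1)$.*

*Proof.* Consider the chain that uses the same proposals but accepts exactly those that move toward $x^*$. It is independent of the data. By the coupon collector bound, it reaches $x^*$ in the stated time with probability $1-o(1)$.

At each of its steps, the proposed change in $f$ is a sum of $M$ independent terms in $\{0,\pm1\}$. By (1) and (2), the sum has variance at most $M/\sqrt N$. Its mean has the correct sign and size at least $2\eta M/(\pi N)$. By Bernstein's inequality, the sum has that strict sign except with probability $\exp(-c\eta^2MN^{-3/2})\le N^{-3}$. The two chains therefore agree with probability $1-o(1)$. ∎

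## 6. Learning by local entropy

In this section $\eta\in(0,1]$ is fixed, $C_\eta$ is a large constant depending on $\eta$, and $C_\eta N\le M\le N^2$. The scales of Sec. 2.4 are no longer in use.

Message passing is already known to learn this model from linearly many examples (Barbier et al., 2019). The point here is that smoothing the loss suffices. The contraction argument is similar in spirit to the analysis of one-bit compressed sensing by Matsumoto and Mazumdar (2022).

### 6.1. Algorithmic details

Fix $0<\beta\le\eta/(25MN)$ and $n=\lceil C_\eta N^2\log N\rceil$, and start from any $x$. Decrease $\gamma$ so that the flip probability runs through $p=4^{-1},4^{-2},\dots$, ending with the first value below $1/N$. At each value, do the following.

1. For each $i$, draw $y_1,\dots,y_n$ from $H_\gamma(x^i,\cdot)$, and estimate $u(x^i,\gamma)$ by
$$\hat u_i=-\beta^{-1}\log\Big(\frac1n\sum_{l=1}^ne^{-\beta f(y_l)}\Big).$$
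2. Sort the coordinates by increasing $\hat u_i$.
3. Form $N+1$ candidates by flipping each prefix of this list. Replace $x$ by a candidate with the smallest $f$.

This is steepest descent on $u$ with a line search. Like annealing, it sees the data only through values of $f$.

### 6.2. Convergence under scoping

**Lemma 9.** *With probability $1-o(1)$, for all $x,y$, the inequality $f(x)\le f(y)$ implies $d(x,x^*)\le23\,d(y,x^*)$.*

*Proof.* Let $d=d(x,x^*)\ge1$. The $M$ terms of $f(x)-f(x^*)$ lie in $\{0,\pm1\}$, with mean $\eta\theta(d)$ and second moment $\theta(d)$. By Bernstein's inequality,
$$\tfrac12\eta M\theta(d)\le f(x)-f(x^*)\le\tfrac32\eta M\theta(d),$$
except with probability $2e^{-c\eta^2M\theta(d)}\le2e^{-3\sqrt{dN}}$. There are at most $(eN/d)^d\le e^{2\sqrt{dN}}$ such $x$, so the bounds hold for all $x$ with probability $1-o(1)$. Now use (1) and $(3\pi/2)^2<23$. ∎

Let $v(x)=\sum_yH_\gamma(x,y)f(y)$. Call coordinate $i$ *correct* if $x_i=x_i^*$, and *wrong* otherwise.

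**Lemma 10.** *With probability $1-o(1)$, the following holds for every $p$ used by the algorithm and every $x$ with $d(x,x^*)\le4pN$. If $S$ consists of $j=\lceil pN/50\rceil$ wrong coordinates and $S'$ of $j$ correct ones, then*
$$\sum_{i\in S'}v(x^i)-\sum_{i\in S}v(x^i)\ge\frac{j\,\eta M}{50N\sqrt p}.$$

*Proof.* Fix $p,x,S,S'$. Since $pN\ge1/4$, we have $j\le5pN$. Let $y\sim H_\gamma(x,\cdot)$ and put
$$a_i(z)=(1-2p)\Big(\mathbb E[\chi_y(z)\mid y_i=-x_i]-\mathbb E[\chi_y(z)\mid y_i=x_i]\Big).$$
This is the contribution of example $z$ to $v(x^i)-v(x)$. The left side of the lemma is thus the sum over the examples of $\Psi=\sum_{S'}a_i-\sum_Sa_i$.

**1. Mean.** By (2), $\mathbb E_Pa_i\le0$ for wrong $i$. For correct $i$, let $D$ count the disagreements of $y$ with $x^*$ outside coordinate $i$. Then $\mathbb E(D+1)\le9pN$. By (1) and Jensen's inequality,
$$\mathbb E_Pa_i=\eta(1-2p)\,\mathbb E[\theta(D+1)-\theta(D)]\ge\frac\eta{6\pi N\sqrt p}.$$
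Hence $\mathbb E_P\Psi\ge j\eta/(20N\sqrt p)\ge c\eta\sqrt p$.

**2. Bounds on $a_i$.** Bessel's inequality for the independent coordinates of $y$ gives
$$\sum_ia_i^2\le\frac2p\operatorname{Var}_y(\chi_y)\le\frac2p\,\mathbb P_y(\chi_y\ne\chi_x).$$
The last probability has $G$-mean at most $\sqrt p$. By symmetry, $\mathbb E_Ga_i^2\le2/(N\sqrt p)$.

Let $\Omega$ be the event that at least $N/2$ coordinates of $z$ have absolute value at least $1/2$. Its complement has probability at most $e^{-cN}$. So all examples lie in $\Omega$ with probability $1-o(1)$, and replacing $\Psi$ by $\Psi\mathbf 1_\Omega$ changes its mean negligibly. We make this replacement.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. If each of $t$ independent variables puts mass at most $1-p$ on every interval of length $1/2$, then their sum puts mass at most $C/\sqrt{pt}$ on every such interval. On $\Omega$ this gives
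$$|a_i|\le\mathbb P_y\Big(\Big|\sum_{l\ne i}z_ly_l\Big|\le|z_i|\Big)\le\frac{C(1+|z_i|)}{\sqrt{pN}}.$$

**3. Concentration.** Pair each $i\in S$ with an $i'\in S'$. Exchanging $z_ix_i$ with $z_{i'}x_{i'}$ preserves $G$ and $\Omega$, exchanges $a_i$ with $a_{i'}$, and fixes the other $a_l$. So under $G$, the variable $\Psi$ has the law of $\sum_{i\in S}\varepsilon_i(a_{i'}-a_i)\mathbf 1_\Omega$, with independent uniform signs $\varepsilon_i$.

Step 2 and Khintchine's inequality give $\mathbb E_G\Psi^2\le C\sqrt p$ and $\|\Psi\|_{L^q(G)}\le Cq$ for integers $q\ge2$. Since $P\le2G$, Cauchy–Schwarz yields
$$\mathbb E_P|\Psi|^q\le2\,(\mathbb E_G\Psi^2)^{1/2}(\mathbb E_G\Psi^{2q-2})^{1/2}\le p^{1/4}\,q!\,C^q .$$
By Bernstein's inequality under these moment bounds, the sum over the examples falls below the claimed value with probability at most $\exp(-c\eta^2Mp^{3/4})$.

There are at most $\exp(CNp\log(e/p))\le\exp(C'Np^{3/4})$ triples $(x,S,S')$. For large $C_\eta$, each of the $O(\log N)$ values of $p$ therefore fails with probability at most $\exp(-Np^{3/4})\le\exp(-cN^{1/4})$. ∎

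**Theorem 11.** *Let $C_\eta N\le M\le N^2$. From any starting point, local entropy descent outputs $x^*$ with probability $1-o(1)$, using $O_\eta(N^3\log^2N)$ evaluations of $f$.*

*Proof.* By Jensen's inequality and Hoeffding's lemma, $\hat u_i$ is within $\beta M^2/8\le\eta M/(200N)$ of the average of the $f(y_l)$. By Hoeffding's inequality, with probability $1-o(1)$, all these averages are within $\eta M/(200N)$ of their means. So $|\hat u_i-v(x^i)|\le\eta M/(100N)$ throughout the run. Assume also the conclusions of Lemmas 9 and 10.

Suppose a stage begins with $d(x,x^*)\le4pN$, as the first stage does. By Lemma 10, the sorted list cannot contain $j$ correct coordinates that all precede $j$ wrong ones. Take the longest prefix with at most $j-1$ correct coordinates. At most $j-1$ wrong coordinates lie outside it, so the corresponding candidate is within distance $2(j-1)\le pN/25$ of $x^*$.

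By Lemma 9, the chosen candidate is within distance $pN$ of $x^*$. This is the hypothesis for the next stage. At the last stage $pN<1$, so the output is $x^*$. ∎

## 7. Discussion

With a noiseless teacher and $CN$ examples, local entropy descent reaches zero training and test error in polynomial time. On the same loss, every cooling schedule leaves both errors at $1/2-o(1)$ for a stretched-exponential time. Since Theorem 7 fails with probability at most $e^{-L}$, even $e^{L/2}$ restarts do not help.

The proof shows why no temperature works. One flip changes the loss by a random amount of order $\sqrt\nu$. At temperatures high enough to cross this roughness, the chain gains only $o(M)$ in energy. At lower temperatures it changes only $o(N)$ weights. Smoothing averages out the roughness and keeps the slope.

Several questions remain open. The lower bound covers Gaussian inputs, single-weight Metropolis moves and monotone schedules. Its time horizon is shorter than the exponential one expected by Baldassi and Zecchina (2018). Theorem 11 takes $\beta$ small, where local entropy is close to linear smoothing, so it does not separate the viscous Hamilton-Jacobi equation from the heat equation. Extending Lemma 3 to hidden units would be the first step toward the same separation for deep networks.

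## References

- Abbe, E., Li, S., and Sly, A. (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. *FOCS*.
- Anandkumar, A., Deng, Y., Ge, R., and Mobahi, H. (2017). Homotopy analysis for tensor PCA. *COLT*.
- Baldassi, C., Ingrosso, A., Lucibello, C., Saglietti, L., and Zecchina, R. (2015). Subdominant dense clusters allow for simple learning and high computational performance in neural networks with discrete synapses. *Phys. Rev. Lett.*, 115:128101.
- Baldassi, C., Ingrosso, A., Lucibello, C., Saglietti, L., and Zecchina, R. (2016). Local entropy as a measure for sampling solutions in constraint satisfaction problems. *J. Stat. Mech.*, 023301.
- Baldassi, C. and Zecchina, R. (2018). Efficiency of quantum vs. classical annealing in nonconvex learning problems. *PNAS*, 115:1457.
- Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116.
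- Chaudhari, P., Oberman, A., Osher, S., Soatto, S., and Carlier, G. (2017). Deep Relaxation: partial differential equations for optimizing deep neural networks. arXiv:1704.04932.
- Chen, Z., Mossel, E., and Zadik, I. (2023). Almost-linear planted cliques elude the Metropolis process. *SODA*.
- Damian, A., Nichani, E., Ge, R., and Lee, J. D. (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS*.
- El Alaoui, A. and Gamarnik, D. (2025). Hardness of sampling solutions from the symmetric binary perceptron. *Random Structures & Algorithms*, 66.
- Gong, S. and Li, S. (2026). Strong freezing in binary perceptron models. arXiv:2610.06275.
- Hart, S. (1976). A note on the edges of the $n$-cube. *Discrete Math.*, 14.
- Horner, H. (1992). Dynamics of learning for the binary perceptron problem. *Z. Phys. B*, 86.
- Kim, J. H. and Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. Syst. Sci.*, 56.
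- Malatesta, E. M., Passalacqua, A., and Zecchina, R. (2026). On the robustness of noisy solutions in non-convex neural networks. arXiv:2607.27000.
- Matsumoto, N. and Mazumdar, A. (2022). Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *FOCS*.
- Perkins, W. and Xu, C. (2021). Frozen 1-RSB structure of the symmetric Ising perceptron. *STOC*.
- Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.*, 6.
- Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *STOC*.
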